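# A Primal-Dual Upper Bound Theorem for Linear Programs with Very Unequal Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a linear program and its dual can both have as many vertices as the Upper Bound Theorem allows. Consider a standard form problem with $m$ independent equations and $n$ variables, and let $d=\min\{m,n-m\}$. Our main result is that if $d\ge 8$ and $n\ge Cd$, where $C$ is an absolute constant, then one of the two feasible regions misses its bound by at least the fraction $C^{-d}$. The same method shows that in a neighborly polytope with $n$ vertices, of any dimension at least four, every interior point has halfspace depth at most $(1/2-c_0)n$, for an absolute constant $c_0>0$. This answers the realizable case of a question of Miyata and Padrol in the negative.

Keywords: Linear Programming, Duality, Upper Bound Theorem, Neighborly Polytope, Halfspace Depth.

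Running Title: A Primal-Dual Upper Bound Theorem

## 1. Introduction

Several early average-case analyses of interior point algorithms, based on a random model of Todd (1991), turned out to be invalid. Anstreicher, Ji, Potra, and Ye (1999) traced the failure to the dependence between two events: that a basis is primal feasible, and that it is dual feasible. This dependence can be measured on a single problem. Take a solvable linear program with $m$ equations, $n$ variables, and data in general position. Let $V_P$ and $V_D$ be the numbers of vertices of its primal and dual feasible regions. Exactly one basis is optimal, so for a basis drawn uniformly at random,

$$\frac{\Pr[\text{primal feasible}]\ \Pr[\text{dual feasible}]}{\Pr[\text{primal and dual feasible}]}=V_PV_D\Big/\binom nm .$$

How large can this ratio be? The Upper Bound Theorem of McMullen (1970) says that a $p$-dimensional polytope with $n$ facets has at most

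$$U(n,p)=\binom{n-\lceil p/2\rceil}{\lfloor p/2\rfloor}+\binom{n-\lfloor p/2\rfloor-1}{\lceil p/2\rceil-1}$$

vertices. It gives $V_P\le U(n,n-m)$ and $V_D\le U(n,m)$, and each of these is sharp by itself. Clark (1961) showed that one of the two regions must be unbounded, but unboundedness need only cost a single vertex. We know of no earlier result that keeps $V_PV_D$ a fixed fraction below the product of the two bounds.

A closely related question has been asked about polytopes. A $p$-polytope is $q$-*neighborly* if any $q$ of its vertices form a proper face, and *neighborly* if this holds for $q=\lfloor p/2\rfloor$. Miyata and Padrol (2015, Question 4.2) ask whether, for every rank and number of elements, there is a (realizable) oriented matroid $\mathcal M$ with an element $o$ such that $\mathcal M\setminus o$ and $\mathcal M^*\setminus o$ are both neighborly. The question comes from the search for sharp instances of a conjecture of Wagner (2006) on levels in arrangements. In the realizable case it asks for a neighborly polytope with an interior point such that every hyperplane through the point splits the vertices almost evenly.

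The closest known obstructions concern centrally symmetric polytopes. Grünbaum (1967) showed that no such 4-polytope with twelve vertices has all non-antipodal pairs as edges. Linial and Novik (2006) found the order of the largest possible neighborliness of a symmetric polytope. Barvinok and Novik (2008) showed that a symmetric $p$-polytope with many vertices misses at least a fraction of about $2^{-p}$ of the possible edges. These arguments need exact antipodal pairs. Rousseeuw and Struyf (2004) showed that a distribution which is exactly halved by all hyperplanes through a point is angularly symmetric about it. In our setting the halving is only approximate, and there are no antipodal pairs to work with.

In this paper we show that approximate halving already limits neighborliness. Our main result is that there is an absolute constant $C$ such that, whenever $d=\min\{m,n-m\}\ge8$ and $n\ge Cd$,

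$$V_PV_D\le(1-C^{-d})\,U(n,n-m)\,U(n,m).$$

Thus for fixed $d\ge 8$ the two bounds cannot be attained together, even asymptotically. A simple construction shows that the factor $1-C^{-d}$ cannot be replaced by anything below $144^{-d}$. We also prove that in a neighborly polytope with $n$ vertices, of dimension at least four, every interior point lies in a closed halfspace containing at most $(1/2-c_0)n$ vertices. The constant $c_0>0$ depends on neither $n$ nor the dimension. It follows that the realizable case of the question of Miyata and Padrol has a negative answer in each dimension from four on.

Our constants are explicit but very poor. The vertex bound leaves open the cases $4\le d\le7$ and $n<Cd$, and we prove nothing about non-realizable oriented matroids.

## 2. Linear Programs and Their Polytopes

In this section we reduce the problem to data in general position, and replace the two feasible regions by simple polytopes. We write $e$ for the vector of ones, $[n]$ for $\{1,\dots,n\}$, and take $\mathrm{sgn}(0)=0$. The problems under study are

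$$\begin{aligned}&\text{(LP)}\qquad\min\{c^\top x\mid Ax=b,\ x\ge0\},\\&\text{(LD)}\qquad\max\{b^\top y\mid A^\top y+s=c,\ s\ge0\},\end{aligned}$$

where $A$ is $m\times n$ of rank $m$. Written in terms of $s$ alone, LD is a standard form problem with $n-m$ equations, whose dual is LP. We may therefore assume that $d=n-m\le m$. We also assume that $d\ge2$ and that both problems are feasible.

For an upper bound on $V_P$ and $V_D$ we may further assume that the data are *generic*, meaning that their entries are algebraically independent. To see this, first relax every sign constraint by a small generic positive amount. Each old vertex is the unique minimizer of a sum of slacks, so there is a nondegenerate vertex close to it. Nondegenerate vertices then survive any small perturbation of $(A,b,c)$.

For generic data, define the subspaces

$$H_P=\{x\mid Ax\in\mathbf Rb\},\qquad H_D=\mathbf Rc+\mathrm{range}(A^\top),\qquad L=H_D^\perp=\{v\mid Av=0,\ c^\top v=0\}.$$

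Their dimensions are $d+1$, $m+1$, and $d-1$. In each of them, a nonzero vector has fewer zero components than the dimension of the subspace. Both $H_P$ and $H_D$ contain a nonzero nonnegative vector, and hence, after a perturbation within the subspace, a positive one. Fix positive $x^0\in H_P$ and $s^0\in H_D$, and let

$$\hat P=\{x\in H_P\mid x\ge0,\ {s^0}^\top x=1\},\qquad\hat D=\{s\in H_D\mid s\ge0,\ {x^0}^\top s=1\}.$$

These are simple polytopes of dimensions $d$ and $m$, each with at most $n$ facets. Distinct vertices of a feasible region scale to distinct vertices of the corresponding polytope. So $\hat P$ has at least $V_P$ vertices, and $\hat D$ has at least $V_D$.

For $K\subset\mathbf R^n$ and a set or sequence $S$ of indices, let $K_S=\{x\in K\mid x_j=0\text{ for all }j\in S\}$. We say that $S$ is *missing* from $K$ if $K_S=\emptyset$. Missing sets reduce the number of vertices, by amounts given in the Appendix. Finally, define the *imbalance* of a subspace $L$ of $\mathbf R^n$ as

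$$\Delta(L)=\max_{v\in L}\ \sum_{j=1}^n\mathrm{sgn}(v_j).$$

We will see that a large imbalance produces a small set missing from $\hat D$, while a small imbalance produces many sets missing from $\hat P$.

## 3. Imbalance

In this section we prove the inequality on which the rest of the paper depends. Here $L$ is any subspace of $\mathbf R^n$, and $Q$ is the set of nonnegative vectors in a translate of $L$. We assume only that $Q$ is bounded and contains a positive vector.

Let $k\ge1$ be an integer, and let $\lambda\ge1$ satisfy $\dim L\le\lambda k$. Put

$$\epsilon=(100\lambda)^{-3},\qquad\beta=\frac{(\epsilon/8)^{2\lambda}}{64},\qquad\eta=\frac1{2064\lambda},\qquad\gamma=\gamma(\lambda)=(200\lambda)^{-8\lambda}.\tag{3.1}$$

Since $\ln(8/\beta)=\ln(512)+6\lambda\ln(200\lambda)\le43\lambda^2$, we have

$$8\epsilon\ln(8/\beta)\le\eta,\qquad\gamma\le\beta/110.\tag{3.2}$$

A positive scaling of the coordinates changes neither $\Delta(L)$ nor the missing sets. We can therefore assume that the centroid of $Q$ is $e$.

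The argument has three steps. Setting $k$ random coordinates to zero forces $\beta n$ coordinates to be nearly zero. If the imbalance is small, many other coordinates must then be positive and nearly constant on the resulting face. A random choice of $k$ of those often cannot be set to zero.

Two of the steps use the following observation, which is in the spirit of the volume arguments of learning theory (see McAllester 1999). Let $K$ be a polytope, let $\omega$ be a probability distribution on $[n]$, and let $0<\theta\le1$. For each $y\in K$ let $J(y)\subset[n]$ be given, measurably in $y$. For $S\in[n]^k$, let $W(S)$ be the fraction of the volume of $K$ occupied by the points $y$ such that $\omega(J(y))\le\theta$ and yet at least half of the entries of $S$ lie in $J(y)$. If the entries of $S$ are drawn independently from $\omega$, any fixed $y$ has this property with probability at most $2^k\theta^{k/2}$. Hence

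$$E[W(S)]\le(4\theta)^{k/2}.\tag{3.3}$$

Call $S\in[n]^k$ *good* if every $x\in Q_S$ has at least $\beta n$ components that are at most $\epsilon$. In particular a missing sequence is good.

**Lemma 3.1.** At least half of the sequences $S\in[n]^k$ are good.

Proof: Let $t=\epsilon/8$. Apply (3.3) with $K=Q$, $\omega$ uniform, $\theta=\beta$, and $J(y)=\{j\mid y_j\le4t\}$. Suppose that $S$ is not good, so that some $x\in Q_S$ has fewer than $\beta n$ components at most $\epsilon$. For $z\in Q$ consider

$$y=(1-t)x+tz.$$

If $y_j\le4t$ then $x_j\le4t/(1-t)\le\epsilon$, so $\omega(J(y))\le\beta$.

Now let $z$ be uniformly distributed on $Q$. The average of $z_j$ over the entries of $S$ has expectation one, so it is at most 2 with probability at least $1/2$. In that event at least half of the entries have $z_j\le4$, and hence $y_j=tz_j\le4t$. The map $z\mapsto y$ multiplies volume by $t^{\dim L}\ge t^{\lambda k}$, so $W(S)\ge t^{\lambda k}/2$. By (3.3) and Markov's inequality, the fraction of such $S$ is at most

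$$2t^{-\lambda k}(4\beta)^{k/2}=2\cdot4^{-k}\le1/2.\qquad\square$$

The next lemma takes the place of central symmetry. It is important that its constant does not depend on the number of vectors involved.

**Lemma 3.2.** Let $u,v^1,\dots,v^N\in L$, and for $u_j\ne0$ let $t_j=\sum_{i}|v^i_j|/|u_j|$. Then

$$\sum_{j:\,u_j>0}\exp(-t_j)\ \ge\sum_{j:\,u_j<0}\exp(-2t_j)-11\,\Delta(L).$$

Proof: Let $v\in L$. For all but finitely many $\tau>0$,

$$\sum_{j}\mathrm{sgn}(\tau u_j+v_j)+\sum_j\mathrm{sgn}(\tau u_j-v_j)=2\sum_{j:\,|v_j|<\tau|u_j|}\mathrm{sgn}(u_j).$$

For these $\tau$ it follows that

$$\Big|\sum_{j:\,|v_j|<\tau|u_j|}\mathrm{sgn}(u_j)\Big|\le\Delta(L).\tag{3.4}$$

Let $\xi$ be $3/2$ plus the sum of two independent random variables uniform on $[-1/4,1/4]$, so that $1\le\xi\le2$. Define

$$\phi(r)=E[\cos(\xi r)]=\cos(3r/2)\left(\frac{\sin(r/4)}{r/4}\right)^2.$$

On $[0,\infty)$ the squared factor has integral $2\pi$, and total variation at most $1+2\sum_{i\ge1}(i\pi)^{-2}=4/3$. Therefore $\int_0^\infty|\phi'|\le3\pi+4/3<11$. Since $\phi(r)=-\int_{|r|}^\infty\phi'(\tau)\,d\tau$, integrating (3.4) gives

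$$\Big|\sum_{j:\,u_j\ne0}\mathrm{sgn}(u_j)\,\phi(v_j/u_j)\Big|\le11\,\Delta(L).\tag{3.5}$$

Now take $v=\sum_i\zeta_iv^i$, where the $\zeta_i$ are independent standard Cauchy variables. Then $v_j/u_j$ is distributed as $t_j\zeta_1$, so

$$E[\phi(v_j/u_j)]=E[\exp(-\xi t_j)]\in[\exp(-2t_j),\ \exp(-t_j)].$$

Taking expectations in (3.5) proves the lemma. $\square$

**Lemma 3.3.** Suppose that $\Delta(L)\le\gamma n$, that $S$ is good, and that $g\in Q_S$. Then there is a probability distribution $\omega$ on $\{j\mid g_j>1\}$, with $\omega_j\le8/(\beta n)$ for each $j$, such that

$$\sum_j\omega_j\,|y_j/g_j-1|\le\eta\qquad\text{for all }y\in Q_S.\tag{3.6}$$

Proof: Let $x^1,\dots,x^N$ be the vertices of $Q_S$, and let $\nu$ be any probability distribution on $[N]$. We apply Lemma 3.2 with

$$u=g-e,\qquad v^i=\nu_i(x^i-g)/(8\epsilon).$$

The point $(g+\sum_i\nu_ix^i)/2$ lies in $Q_S$. Since $S$ is good, at least $\beta n$ indices satisfy $g_j+\sum_i\nu_ix^i_j\le2\epsilon$. For these indices $u_j\le-1/2$, and nonnegativity gives $\sum_i\nu_i|x^i_j-g_j|\le2\epsilon$, so that $t_j\le1/2$. Lemma 3.2 and (3.2) now yield

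$$\sum_{j:\,g_j>1}\exp(-t_j)\ge\exp(-1)\beta n-\beta n/10>\beta n/4.$$

The terms with $t_j>\ln(8/\beta)$ contribute at most $\beta n/8$, and no term exceeds one. So at least $\beta n/8$ indices have $g_j>1$ and $t_j\le\ln(8/\beta)$. For each of them, $0<u_j<g_j$ and (3.2) imply

$$\sum_i\nu_i|x^i_j/g_j-1|\le8\epsilon t_j\le\eta.$$

Let $\Omega$ be the compact convex set of distributions on $\{j\mid g_j>1\}$ with all $\omega_j\le8/(\beta n)$. The uniform distribution on the indices just found belongs to $\Omega$. Thus for every $\nu$ there is an $\omega\in\Omega$ with

$$\sum_{i,j}\nu_i\omega_j|x^i_j/g_j-1|\le\eta.$$

By the minimax theorem, a single $\omega\in\Omega$ works for every $\nu$. This proves (3.6) at the vertices of $Q_S$, and convexity extends it to all of $Q_S$. $\square$

**Lemma 3.4.** Let $S$, $g$, and $\omega$ be as in Lemma 3.3, and let the entries of $T\in[n]^k$ be drawn independently from $\omega$. Then $T$ is missing from $Q_S$ with probability at least $1/4$.

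Proof: Let $K=Q_S$, and $J(y)=\{j\mid g_j>1,\ y_j/g_j\le1-1024\eta\}$. By (3.6), $\omega(J(y))\le1/1024$ for every $y\in K$. Taking $\theta=1/1024$ in (3.3) gives $E[W(T)]\le16^{-k}$.

Let $z$ be uniformly distributed on $K$, and for $g_j>1$ put $\sigma_j=E|z_j/g_j-1|$. Then $\sum_j\omega_j\sigma_j\le\eta$, so with probability at least $1/2$,

$$\frac1k\sum_{j\in T}\sigma_j\le2\eta,\tag{3.7}$$

where entries are counted with multiplicity.

Suppose that (3.7) holds and that there is a point $x\in K_T$. With probability at least $1/2$ over $z$, the average of $|z_j/g_j-1|$ over $T$ is at most $4\eta$. In that event at least half of the entries of $T$ have $z_j/g_j\le1+8\eta$. Let $t=1032\eta=1/(2\lambda)$, and $y=(1-t)z+tx$. For those entries,

$$y_j/g_j\le(1-t)(1+8\eta)\le1-1024\eta.$$

The map $z\mapsto y$ multiplies volume by at least $(1-t)^{\lambda k}\ge2^{-k}$, so $W(T)\ge2^{-k-1}$. By Markov's inequality this has probability at most $2\cdot8^{-k}\le1/4$. Hence with probability at least $1/4$, (3.7) holds and $K_T$ is empty. $\square$

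**Theorem 3.5.** If $\dim L\le\lambda k$ and $\Delta(L)\le\gamma(\lambda)n$, then at least the fraction $\gamma(\lambda)^k$ of the sequences in $[n]^{2k}$ are missing from $Q$.

Proof: Write the sequence as $(S,T)$, with $S,T\in[n]^k$, and suppose that $S$ is good. If $Q_S$ is empty then $(S,T)$ is missing for every $T$. Otherwise Lemmas 3.3 and 3.4 apply. Since $\omega_j\le8/(\beta n)$, at least the fraction $(\beta/8)^k/4$ of all $T$ are missing from $Q_S$. By Lemma 3.1, the overall fraction is at least $(\beta/8)^k/8\ge(\beta/64)^k\ge\gamma^k$. $\square$

## 4. Counting Vertices

We now return to a generic feasible pair LP and LD, with $\hat P$, $\hat D$, and $L$ as in Section 2. Theorem 3.5 does not apply directly to $\hat P$, because $L$ is only a hyperplane in the direction space of $\hat P$. We apply it to slices of $\hat P$, and combine them by an elementary fractional Helly argument for intervals (compare Abbott and Katchalski 1979).

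**Lemma 4.1.** Let $1\le k<d/4$ and $\lambda\ge(d-1)/k$. If $\Delta(L)\le\gamma(\lambda)n$, then at least the fraction $\gamma(\lambda)^{2k}/9$ of the subsets of $[n]$ of size $4k$ are missing from $\hat P$.

Proof: Let $\ell$ be an affine function on the affine hull of $\hat P$ whose level sets are translates of $L$. The direction of an edge of $\hat P$ has $d-1$ zero components, so it is not in $L$. Hence $\ell$ is nonconstant on every face of positive dimension.

For $S\in[n]^{2k}$, let $I_S=(z^-_S,z^+_S)$ be the interior of the interval $\ell(\hat P_S)$, which may be empty. If $(S,S')$ is not missing from $\hat P$, it defines a face of dimension at least $d-4k\ge1$, and so $I_S\cap I_{S'}\ne\emptyset$.

Let $S$ and $S'$ be independent and uniform, and put $\delta=\gamma(\lambda)^k/3$. For $z$ interior to $\ell(\hat P)$, the slice $\{x\in\hat P\mid\ell(x)=z\}$ satisfies the assumptions of Section 3. Theorem 3.5 therefore gives

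$$\Pr[z\notin I_S]\ge3\delta,\tag{4.1}$$

and (4.1) is trivial for all other $z$. We claim that $\Pr[I_S\cap I_{S'}=\emptyset]\ge\delta^2$. This is clear if $\Pr[I_S=\emptyset]\ge\delta$.

Otherwise, counting only nonempty intervals, (4.1) gives $\Pr[z^+_S\le z]+\Pr[z^-_S\ge z]\ge2\delta$ for every $z$. Let $z^*$ be the least $z$ with $\Pr[z^+_S\le z]\ge\delta$. Then $\Pr[z^-_S\ge z]\ge\delta$ for all $z<z^*$, and hence also for $z=z^*$. So with probability at least $\delta^2$ we have $z^+_S\le z^*\le z^-_{S'}$, proving the claim.

Thus a uniform sequence of length $4k$ is missing with probability at least $\delta^2$. Completing its entries at random to a set of size $4k$ produces a uniform set, and a superset of a missing set is missing. $\square$

**Lemma 4.2.** If $\Delta(L)\ge\gamma n$, where $\gamma>0$, then some set of size at most $(1-\gamma)n/2$ is missing from $\hat D$.

Proof: Choose $v\in L$ with $\sum_j\mathrm{sgn}(v_j)\ge\gamma n$, and let $T=\{j\mid v_j<0\}$. Then $|T|\le(1-\gamma)n/2$. If $s\in\hat D_T$, then $v^\top s=0$ forces $s$ to vanish on the whole support of $v$. That support has at least $n-(d-2)=m+2$ elements, whereas $s$ has at most $m$ zero components. $\square$

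These two lemmas already give a tradeoff that does not mention vertices. Suppose that a generic solvable LP stays feasible whenever any $4k$ variables are fixed at zero, where $1\le k<d/4$. Then it can be made unbounded by dropping the sign constraints on at most $(1-\gamma(d/k))n/2$ variables. Together with the face counts in the Appendix, they also give our main result.

**Theorem 4.3.** Let $C=4/\gamma(14)$. Let LP be any standard form problem with $m$ independent equations and $n$ variables, and let $d=\min\{m,n-m\}$. If $d\ge8$ and $n\ge Cd$, then

$$\min\left\{\frac{V_P}{U(n,n-m)},\ \frac{V_D}{U(n,m)}\right\}\le1-C^{-d}.$$

In particular $V_PV_D\le(1-C^{-d})\,U(n,n-m)\,U(n,m)$.

Proof: Make the reductions of Section 2. Let $k=\lfloor d/8\rfloor$ and $\gamma=\gamma(14)$, and note that $d-1\le14k$ and $4k\le d/2$.

Suppose first that $\Delta(L)\le\gamma n$. By Lemma 4.1 and Lemma A.2, the number of vertices of $\hat P$ falls short of $U(n,d)$ by at least the fraction

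$$\frac{\gamma^{2k}}{9(d+1)}\ge(\gamma/4)^d.$$

Suppose next that $\Delta(L)>\gamma n$. Lemma 4.2 gives a set of size $q\le(1-\gamma)n/2$ that is missing from $\hat D$. Let $l=\lfloor m/2\rfloor$. Since $\gamma n\ge4d$,

$$l-q\ge(\gamma n-d-1)/2\ge\gamma n/4\ge\gamma l/2.$$

By Lemma A.3, the number of vertices of $\hat D$ falls short of $U(n,m)$ by at least the fraction $(\gamma/2)^d/2\ge(\gamma/4)^d$. $\square$

Some lower bound on $d$ is needed in Theorem 4.3. For $d=2$, take $n$ halfplanes tangent to the unit circle. Let their normals make acute angles with the objective vector, half on each side of it. Then $V_P=n-1=U(n,2)-1$, and $V_D=\lfloor n^2/4\rfloor=U(n,n-2)$. The next result shows that for larger $d$ the loss is at most exponential in $d$.

**Proposition 4.4.** For $d\ge2$ and $n\ge4d$, there is a problem with $m=n-d$ and $V_PV_D\ge144^{-d}\,U(n,d)\,U(n,m)$.

Proof: Consider maximizing a generic linear function over a regular $N$-gon, $N\ge4$. There are $N$ primal vertices. The dual vertices correspond to the pairs of normals whose cone contains the objective vector. There are at least $\lfloor N/4\rfloor^2\ge(N/8)^2$ such pairs.

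Take the direct sum of $\lfloor d/2\rfloor$ of these problems. If $d$ is odd, add the problem of maximizing one variable subject to $N$ upper bounds, which has one primal vertex and $N$ dual vertices. The $n$ inequalities can be divided so that each summand has $N\ge n/d$. In terms of the slack variables the sum is a standard form problem, with

$$V_P\ge(n/d)^{\lfloor d/2\rfloor},\qquad V_D\ge(n/(8d))^d.$$

The result follows because $U(n,d)\le2\binom n{\lfloor d/2\rfloor}\le2(9n/d)^{\lfloor d/2\rfloor}$ and $U(n,m)\le\binom nd\le(3n/d)^d$. $\square$

## 5. Application to Neighborly Polytopes

In this section $d$ denotes the dimension of a polytope with vertices $p_1,\dots,p_n$. The *depth* of a point is the least number of vertices in a closed halfspace containing it. In dimensions two and three the depth can be $n/2-O(1)$, as we recall below. No slicing is needed to bound it in higher dimensions, so Theorem 3.5 applies from dimension four on.

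**Theorem 5.1.** Let $1\le k\le d$. Every interior point of a $2k$-neighborly $d$-polytope with $n$ vertices has depth at most $(1-\gamma(d/k))n/2$. In particular, if the polytope is neighborly and $d\ge4$, the depth is at most $(1/2-c_0)n$, where $c_0=\gamma(7)/2$.

Proof: Take the interior point as the origin, and let $G$ be the matrix with rows $p_j^\top$. Let $L=\mathrm{range}(G)$, and $Q=\{e-Gw\mid Gw\le e\}$. Then $Q$ is an affine image of the polar polytope, so it is bounded, and it contains $e$.

Any $2k$ vertices lie on a supporting hyperplane $\{p\mid p^\top w=1\}$, so no sequence of length $2k$ is missing from $Q$. By Theorem 3.5 there is a $w$ with

$$\sum_j\mathrm{sgn}(p_j^\top w)>\gamma(d/k)\,n.\tag{5.1}$$

For a small generic $w'$, one of $w\pm w'$ also satisfies (5.1), with no zero terms. Its nonpositive halfspace contains at most $(1-\gamma(d/k))n/2$ vertices. For the last assertion take $k=\lfloor d/4\rfloor$, so that $d/k\le7$, and note that $\gamma$ is decreasing. $\square$

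**Corollary 5.2.** Let $d\ge4$ and $n\ge d/\gamma(7)$. There is no realizable oriented matroid $\mathcal M$ on $n+1$ elements, with an element $o$, such that $\mathcal M\setminus o$ is neighborly of rank $d+1$ and $\mathcal M^*\setminus o$ is neighborly.

Proof: Realize $\mathcal M\setminus o$ by vectors $(1,p_j)$, where the $p_j$ are the vertices of a neighborly $d$-polytope, and let the vector $\hat o$ realize $o$. The covectors of $\mathcal M^*\setminus o$ are the sign patterns of the subspace

$$H=\Big\{s\ \Big|\ \sum_js_j(1,p_j)\in\mathbf R\hat o\Big\}.$$

If $\mathcal M^*\setminus o$ is neighborly, then $H$ contains a positive vector. So $\hat o$ is a nonzero multiple of $(1,p_0)$ for an interior point $p_0$, which we take as the origin. Then $H=L^\perp$, with $L$ as in the preceding proof, and $\dim H=n-d$.

Let $v=Gw$ satisfy (5.1) with $k=\lfloor d/4\rfloor$, and let $T=\{j\mid v_j<0\}$. Then $|T|<(n-d)/2$, so $|T|\le\lfloor(n-d-1)/2\rfloor$. By neighborliness, some nonnegative $s\in H$ vanishes exactly on $T$. Since $v$ has a positive component, $v^\top s>0$, which is a contradiction. $\square$

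The assumption $d\ge4$ cannot be weakened. Gale (1956) constructed $n$ points on the unit sphere in $\mathbf R^d$ such that every open hemisphere contains at least $\lfloor(n-d+1)/2\rfloor$ of them. For $d=2$ and $d=3$ these points are the vertices of a neighborly polytope, since in those dimensions every polytope is neighborly.

The dependence of Theorem 5.1 on $d/k$ is close to best possible. The convex hull of $n$ Gaussian points in $\mathbf R^d$ is, when it contains the origin in its interior, polar to the feasible region in Todd's (1991) model with $b=Ae$. Fix a large ratio $n/d$ and let $d$ grow. With high probability this hull is $\Omega(d/\ln(n/d))$-neighborly (Donoho and Tanner 2009). The origin has depth $n/2-O(\sqrt{nd\ln(n/d)})$, by the inequality of Vapnik and Chervonenkis (1971). So our $\gamma(\lambda)=\exp(-O(\lambda\ln(2\lambda)))$ cannot be improved beyond $\exp(-\Omega(\lambda))$.

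We do not know whether the logarithm can be removed. We also do not know whether the factor $1-C^{-d}$ in Theorem 4.3 can be replaced by one that is exponentially small in $d$, which Proposition 4.4 would allow. The main remaining question is whether a linear program and its dual can both approach their bounds when $m$ and $n-m$ are large and comparable.

## Appendix

In this appendix we convert missing sets into lost vertices. Throughout, $K\subset\mathbf R^n$ is one of the simple polytopes $\hat P$ and $\hat D$, and $p$ is its dimension. We write $(h_0,\dots,h_p)$ for its $h$-vector, $l=\lfloor p/2\rfloor$, and $\bar h_i=\binom{n-p-1+i}{i}$. The following facts are classical. Parts (i) and (ii) are in McMullen (1970), see also Ziegler (1995, Chapter 8), and part (iii) is due to Stanley (1975).

**Proposition A.1.**

(i) We have $h_i=h_{p-i}$, and $K$ has $\sum_ih_i$ vertices. For $q\le p$, the number of sets of size $q$ that are not missing from $K$ is $\sum_{i\le q}\binom{p-i}{q-i}h_i$.

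(ii) We have $h_0=1$ and $(i+1)h_{i+1}\le(n-p+i)h_i$. Thus $h_i/\bar h_i$ is nonincreasing in $i$, and is at most one.

(iii) There is a set of monomials in $n-p$ variables, closed under taking divisors, with exactly $h_i$ members of degree $i$.

We also use the identities

$$U(n,p)=\sum_{i=0}^p\bar h_{\min\{i,p-i\}},\qquad\sum_{i\le q}\binom{p-i}{q-i}\bar h_i=\binom nq,\qquad\sum_{i\le q}\bar h_i=\binom{n-p+q}{n-p}.$$

**Lemma A.2.** Let $q\le l$. If at least the fraction $\delta$ of the sets of size $q$ are missing from $K$, then $K$ has at most $(1-\delta/(p+1))\,U(n,p)$ vertices.

Proof: By parts (i) and (ii) of Proposition A.1,

$$(1-\delta)\binom nq\ge\sum_{i\le q}\binom{p-i}{q-i}h_i\ge\frac{h_l}{\bar h_l}\binom nq.$$

So $\bar h_l-h_l\ge\delta\bar h_l$. Finally, $\bar h_l$ is the largest of the $p+1$ terms that sum to $U(n,p)$. $\square$

**Lemma A.3.** Let $q\le l$. If some set of size $q$ is missing from $K$, then $K$ has at most $\left(1-\frac12(1-q/l)^{n-p}\right)U(n,p)$ vertices.

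Proof: By parts (i) and (ii) of Proposition A.1, $h_q<\bar h_q$. Since $\bar h_q$ counts all monomials of degree $q$, the set in part (iii) omits one of them, and hence omits all of its multiples. Therefore $h_i\le\bar h_i-\bar h_{i-q}$ for $q\le i\le l$. The number of vertices thus falls short of $U(n,p)$ by at least

$$\binom{n-p+l-q}{n-p}\ge(1-q/l)^{n-p}\binom{n-p+l}{n-p}\ge\tfrac12(1-q/l)^{n-p}\,U(n,p).\qquad\square$$
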